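# Tight Bounds on Mixed 0-1 Formulations of Logically Defined Integer Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jonsson and Nordh studied integer programs over $\{0,\dots,d\}$ whose constraints are disjunctions of bounds on single variables. We determine how many 0-1 variables are needed to write such a program with $n$ variables as a mixed linear program that has size polynomial in $n$ and $d$ and is valid for all separable objectives. None are needed in their tractable case for arbitrary weights. With two literals per clause, $12n$ suffice however large the domain is, and $\Omega(n)$ are necessary when $\log d=o(n^{1/3})$. With three or more literals, $\Omega(n\log(d+1))$ are necessary, so binary expansion of every variable is optimal up to a constant factor. These lower bounds are unconditional. The upper bound follows from a covering theorem: every two-literal program is a union of at most $2^{12n}$ programs that, after reflection of some variables, are invariant under max and min.

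## 1 Introduction

An integer program becomes more convenient as a model when its constraints may be logical statements. Jonsson and Nordh [17] investigated programs of the form

$$\max\ w^Tx\quad\text{subject to}\quad \varphi(x),\quad x\in\{0,\dots,d\}^n,$$

where $\varphi$ is a conjunction of clauses with literals $x_i\ge a$ and $x_i\le b$. For weights of arbitrary sign, they proved that the problem is in **PO** if the allowed clauses are invariant under max and min, and **APX**-hard otherwise. They obtained similar dichotomies for non-negative weights. The decision problem was classified by Creignou et al. [9].

A dichotomy does not tell how far the hard programs are from the tractable ones. We measure this distance in two ways. The first is the number of 0-1 variables needed to turn $\varphi$ into a small mixed linear program. We ask that this program be valid for every separable objective $\sum_i h_i(x_i)$. The second is the number of tractable pieces needed to cover the solutions of $\varphi$. The trivial bounds are $n\lceil\log(d+1)\rceil$ variables and $(d+1)^n$ pieces.

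We show that, for clauses with at most two literals, the domain can be removed from both bounds: $12n$ variables and $2^{12n}$ pieces suffice. We then prove that no further improvement is possible, apart from constant factors in the number of variables and in the exponent.

- Two-literal clauses require $2^{\Omega(n)}$ pieces. For polynomial size and $\log d=o(n^{1/3})$, they require $\Omega(n)$ 0-1 variables.
- Longer clauses, with any fixed pattern of signs, require $(d+1)^{\Omega(n)}$ pieces. For polynomial size, they require $\Omega(n\log(d+1))$ 0-1 variables for every $d$.

No complexity-theoretic assumption is used for these results. As a by-product, we classify the three problems of [17] with $n$ as parameter.

The closest earlier lower bounds concern the independent set polytope, which is a two-literal case with $d=1$. Göös, Jain and Watson [12] proved that its extension complexity can be $2^{\Omega(n/\log n)}$. Hence, polynomial-size formulations need $\Omega(n/\log n)$ 0-1 variables, and we improve this to the optimal $\Omega(n)$. Schade, Sinha and Weltge [23], following [7], obtained $\Omega(n/\log^2n)$ for general integer variables, which our bounds do not cover.

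On the algorithmic side, Chan [8] maximises $x_1\cdots x_n$ under $N$ two-literal clauses in time $\tilde O(N^{\lfloor n/2\rfloor/2})$ for fixed $n\ge4$. Twin-width offers a route to fixed-parameter algorithms for such constraints [6, 15], and we do not claim fixed-parameter tractability itself as new. We know of no earlier cover whose size is single-exponential in $n$ and independent of $d$.

Our covering proof adapts the counting argument behind the lattice of stable matchings and its description by 2-CNF formulas [10, 14]. The single-exponential bound on the number of stable matchings [19] suggested the form of the result. The lower bounds for formulations use Yannakakis' factorisation method [25]. We combine it with Sauer's lemma and clique minors (used for correlation polytopes in [1]) and, for large domains, with a lifting theorem of Kothari, Meka and Raghavendra [20].

Section 2 gives the definitions and Section 3 collects our tools. Formulations are treated in Section 4, covers and running times in Section 5, and open questions in Section 6. Three proofs appear in the appendices.

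## 2 Integer programming and logic

Let $D=\{0,\dots,d\}$ with $d\ge1$. Logarithms are to base 2. A *positive literal* has the form $x\ge a$ with $1\le a\le d$, and a *negative literal* has the form $x\le b$ with $0\le b<d$. Other constants give true or false literals, which we simplify away. A *clause* is a disjunction of literals; as in [17], variables may be repeated. A *formula* $\varphi$ is a conjunction of clauses, and $Sol(\varphi)\subseteq D^n$ is its set of solutions. A *2-formula* has at most two literals per clause.

A clause with $p$ positive and $q$ negative literals has *shape* $(p,q)$. Given a finite set $S$ of shapes, an *$S$-formula* uses only shapes from $S$. We call $S$

- *implicative* if $p,q\le1$ for all $(p,q)\in S$;
- *binary* if it is not implicative and $p+q\le2$ for all $(p,q)\in S$; and
- *wide* otherwise.

The implicative case is the tractable case of [17] for arbitrary weights.

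For $x\in D^n$, let $e(x)\in\{0,1\}^{nd}$ list the truth values of all positive literals. Put $\Pi(\varphi)=\operatorname{conv}\{e(x)\mid x\in Sol(\varphi)\}$. The affine functions of $e(x)$ are exactly the separable functions of $x$.

**Definition 1.** A *$(\beta,m)$-formulation* of a polytope $\Pi$ is a system of $m$ linear inequalities and any number of equations, in $\beta$ 0-1 variables and any number of real variables, together with an affine map $\pi$. The image of its feasible set under $\pi$ must have convex hull $\Pi$.

A formulation of $\varphi$ means one of $\Pi(\varphi)$. It is *compact* if it can be constructed in time polynomial in $n$, $d$ and the length of $\varphi$.

*Example 2.* Let $d=1$ and take the clause $(x_u\le0\vee x_v\le0)$ for each edge $uv$ of a graph. Then $\Pi(\varphi)$ is the independent set polytope of the graph.

To *reflect* $x_i$ is to replace it by $d-x_i$. A *piece* is a subset of $D^n$ that is invariant under coordinatewise max and min after some variables have been reflected. For $a,b\in D^n$, let $[a,b]$ be the set of all $x$ such that each $x_i$ lies between $a_i$ and $b_i$, in either order.

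## 3 Methods

### 3.1 Formulations and reductions

A $(\beta,m)$-formulation of $\Pi$ gives one of every face of $\Pi$, by adding an equation, and one of every affine image of $\Pi$. The *non-negative rank* of a matrix is the least number of non-negative rank-one matrices that sum to it. The following is the argument of [25].

**Lemma 3.** *Let $\Pi$ have a $(\beta,m)$-formulation. Its vertices can be divided into at most $2^\beta$ classes with the following property. For each class $X$ and each finite family $H$ of affine functions that are non-negative on $\Pi$, the matrix $(h(x))_{h\in H,x\in X}$ has non-negative rank at most $m+1$.*

*Proof.* Every vertex is the image of a feasible point. Choose one such point for each vertex, and classify the vertices by the values of the 0-1 variables. Fixing these values gives a non-empty polyhedron on which $h\circ\pi\ge0$. By Farkas' lemma, $h\circ\pi$ is there a non-negative combination of the constant 1 and the $m$ slacks. □

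The next lemma converts clauses to a prescribed shape. Its use of mirrored variables is a familiar device, cf. [15].

**Lemma 4.** *Let $\max(p,q)\ge2$, and let $\varphi$ have $n$ variables and non-empty clauses of length at most $p+q$. In time polynomial in $n$, $d$ and the length of $\varphi$, one can construct a $\{(p,q)\}$-formula $\varphi^*$ with $2n+1$ variables, a linear function $w$ and a number $T$ such that*

*(a) $w\le T$ on $Sol(\varphi^*)$; and*

*(b) $Sol(\varphi)$ is a coordinate projection of $\{y\in Sol(\varphi^*)\mid w(y)=T\}$.*

*Proof.* By reflection, we may assume that $q\ge2$. Use variables $x_i$, $\bar x_i$ and $o$. For all $i$ and $0\le a<d$, take the clause $(x_i\le a\vee\bar x_i\le d-1-a)$. Bring it to shape $(p,q)$ by repeating a literal and adding $p$ copies of $o\ge1$. When $o=0$, these clauses say that $x_i+\bar x_i\le d$.

Put $w=\sum_i(x_i+\bar x_i)-(nd+1)o$ and $T=nd$. Then $w\le T$, with equality if and only if $o=0$ and $\bar x_i=d-x_i$ for all $i$. In that case, each literal on $x_i$ is equivalent to one of the opposite sign on $\bar x_i$. We can therefore pad each clause of $\varphi$ by repetition, rewrite it in shape $(p,q)$, and add it to $\varphi^*$. □

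In particular, $\Pi(\varphi)$ is an affine image of a face of $\Pi(\varphi^*)$. We also note that three literals express any dependency $x=g(y)$: for each value $c$ of $y$, take

$$(y\le c-1\vee y\ge c+1\vee x\ge g(c))\ \wedge\ (y\le c-1\vee y\ge c+1\vee x\le g(c)).\tag{1}$$

### 3.2 Algebraic framework

We need effective versions of two standard facts. Here and in Section 4, polynomial time allows polynomial dependence on $d$.

**Lemma 5.** *Given a 2-formula, one can compute in polynomial time a 2-formula for any coordinate projection of its solution set.*

*Proof.* Regard the positive literals as Boolean variables, and add the implications $(x\ge a+1)\to(x\ge a)$. Eliminate the unwanted Boolean variables by resolution. Every resolvent has at most two literals, so there are only $O(n^2d^2)$ distinct clauses. □

**Lemma 6.** *Let $H\subseteq D^k$ be invariant under max and min, and let $J\subseteq H$ generate $H$ under max. Given $J$, a 2-formula for $H$ can be computed in polynomial time.*

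*Proof.* Let $h^{j,a}$ be the least element of $H$ whose $j$th coordinate is at least $a$, if there is one. It is the minimum of the members of $J$ with this property. If it exists, take the clauses $(v_j\le a-1\vee v_l\ge h^{j,a}_l)$ for all $l$. Otherwise, take $(v_j\le a-1)$. All elements of $H$ satisfy these clauses. Conversely, a solution $v$ equals $\max_jh^{j,v_j}$ and so belongs to $H$. □

## 4 Formulations of clausal programs

**Theorem 7.** *There are positive constants $\gamma$, $C$ and $n_0$ such that the following holds for formulas with $n\ge n_0$ variables and every $d\ge1$.*

1. *If $S$ is implicative, then every $S$-formula has a compact formulation with $\beta=0$.*
2. *If $S$ is binary, then every $S$-formula has a compact formulation with $\beta=12n$. Some $S$-formula has no formulation with both $\beta\le\gamma n$ and $m\le2^{\gamma n^{1/3}}$.*
3. *If $S$ is wide, then every $S$-formula has a compact formulation with $\beta=n\lceil\log(d+1)\rceil$. Some $S$-formula has no formulation with both $\beta\le\gamma n\log(d+1)$ and $m\le2^{\gamma n^{1/3}}$. If $d\ge n^C$, then the last condition can be replaced by $m\le d^{\gamma n}$.*

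For large $n$, any fixed polynomial in $n$ and $d$ lies below the applicable threshold in part 3. It lies below the threshold in part 2 when $\log d=o(n^{1/3})$. Section 4.1 proves the upper bound of part 2, Section 4.2 gives the lower bounds, and Section 4.3 combines them.

### 4.1 Covering result

**Theorem 8.** *There is a polynomial-time algorithm that, given a 2-formula $\varphi$ with $n$ variables and a string of $12n$ bits, either fails or returns $a,b\in Sol(\varphi)$. Every $x\in Sol(\varphi)$ belongs to $[a,b]$ for some string.*

The proof enlarges $x$ to a box of solutions in which each side is stopped by a clause or by the end of the domain. Recording which variable stops which side would cost about $n\log n$ bits. We record only *how many* sides each variable stops. The next lemma shows why this is enough.

Let $\Sigma$ be a non-empty finite set. For $y\in D^\Sigma$, put $y_\bot=0$, where $\bot$ is a new symbol. A *test* is a pair $(\rho,t)$ with $\rho\in\Sigma\cup\{\bot\}$, and $y$ *passes* it if $y_\rho\ge t$. Consider $k$ lists of tests, each ending with $(\bot,0)$. Every entry has a label in $D$, and the labels are non-decreasing along each list.

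Let $\tau_j(y)$ be the position of the first test in list $j$ that $y$ passes, and let $F_j(y)$ be its label. If this test is $(\rho,t)$, we say that $\rho$ *owns* list $j$ at $y$. The *load* of $\rho$ is the number of lists it owns. Fix numbers $\delta_\rho\ge0$, $\rho\in\Sigma\cup\{\bot\}$, with sum $k$. Let $Y$ be the set of all $y$ at which each $\rho$ has load $\delta_\rho$.

**Lemma 9.** *(a) Let $y,y',y''\in Y$, and let $\rho$ own list $j$ at $y$. If $y_\rho$ lies between $y'_\rho$ and $y''_\rho$, then $F_j(y)$ lies between $F_j(y')$ and $F_j(y'')$.*

*(b) A 2-formula for $\{(y,F_1(y),\dots,F_k(y))\mid y\in Y\}$ can be computed in polynomial time.*

*Proof.* Let $y,z\in Y$ and let $\rho$ own list $j$ at $y$. We claim that

$$z_\rho\ge y_\rho\ \Rightarrow\ \tau_j(z)\le\tau_j(y),\qquad z_\rho\le y_\rho\ \Rightarrow\ \tau_j(z)\ge\tau_j(y).\tag{2}$$

The first implication holds because $z$ passes the test in position $\tau_j(y)$. For the second, put $U=\{\sigma\mid z_\sigma>y_\sigma\}$. Any list $l$ with $\tau_l(z)<\tau_l(y)$ has its owner at $z$ in $U$, since $z$ passes a test that $y$ fails. Together with the first implication, this shows that every list owned by a member of $U$ at $y$ is also owned by a member of $U$ at $z$. The total load of $U$ is the same at both points, so the converse holds too. If $z_\rho\le y_\rho$, then the owner of list $j$ at $z$ is therefore outside $U$, and $\tau_j(z)\ge\tau_j(y)$. This proves (2), and (a) follows.

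Write $\sqcup$ and $\sqcap$ for coordinatewise max and min. We have

$$\tau_j(y\sqcup z)=\min(\tau_j(y),\tau_j(z)),\qquad\tau_j(y\sqcap z)=\max(\tau_j(y),\tau_j(z)).\tag{3}$$

The first equality is immediate, and so is the second if $\tau_j(y)=\tau_j(z)$. Otherwise, assume by symmetry that $\tau_j(y)>\tau_j(z)$. Then $z_\rho>y_\rho$ by (2). Thus $y\sqcap z$ passes the test in position $\tau_j(y)$, and it fails all earlier tests.

Consider any $\sigma\in\Sigma\cup\{\bot\}$, and assume by symmetry that $y_\sigma\le z_\sigma$. By (2) and (3), the lists that $\sigma$ owns at $y$ are also its lists at $y\sqcap z$, and those it owns at $z$ are also its lists at $y\sqcup z$. All loads at these two points are therefore at least as large as prescribed. Since the loads sum to $k$, both points belong to $Y$. It follows that

$$H=\{(y,d-F_1(y),\dots,d-F_k(y))\mid y\in Y\}$$

is invariant under max and min.

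Next, we compute the least $z\in Y$ with $z_\rho\ge t$, for given $\rho\in\Sigma$ and $t\in D$. Start with $y_\rho=t$ and all other coordinates 0. While some $\sigma$ has load below $\delta_\sigma$, increase $y_\sigma$ by one. If $\sigma=\bot$ or $y_\sigma=d$, report instead that no such $z$ exists.

This procedure maintains $y\le z$ for every eligible $z$. Indeed, if $y\le z$ and $y_\sigma=z_\sigma$, then $\sigma$ owns at $y$ every list that it owns at $z$. A deficient load thus implies $y_\sigma<z_\sigma$. After at most $d|\Sigma|$ increases, the procedure has correctly reported failure or reached a point of $Y$.

These least points generate $Y$ under max. By (3), their images generate $H$. Apply Lemma 6 and reflect the last $k$ coordinates. □

*Proof of Theorem 8.* We use recursion on $n$. The algorithm fails if $\varphi$ contains the empty clause. Otherwise, if $n=0$, it returns two empty tuples.

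*Boxes.* Let $\Sigma=\{i^+,i^-\mid1\le i\le n\}$ be the set of *sides*. For $x\in D^n$, define $\hat x\in D^\Sigma$ by $\hat x_{i^+}=x_i$ and $\hat x_{i^-}=d-x_i$. A clause on two different variables says that $y=\hat x$ satisfies

$$\neg(y_\sigma\ge s\wedge y_\rho\ge t)\tag{4}$$

for certain sides $\sigma,\rho$ and $1\le s,t\le d$. Let $U_i$ be the set of values allowed by the clauses that mention only $x_i$, and put

$$I_i(y)=\{c\in U_i\mid d-y_{i^-}\le c\le y_{i^+}\}.$$

Call $y\in D^\Sigma$ *good* if it satisfies all conditions (4) and no $I_i(y)$ is empty. In that case, $I_1(y)\times\dots\times I_n(y)\subseteq Sol(\varphi)$. Goodness is expressed by a 2-formula, since $I_i(y)\ne\emptyset$ is an upward-closed condition on two coordinates.

*The algorithm.* First read a partition $\{1,\dots,n\}=R\cup E$, and fail unless $|R|\le2|E|$. For each side $\sigma$ of each $i\in E$, form a list as follows. Every condition (4) that links $\sigma$ to a side $\rho$ of a variable $j$, with $j\in R$ or $j<i$, contributes the test $(\rho,t)$ with label $s-1$. Sort these tests by label and append $(\bot,0)$ with label $d$.

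Next read loads $\delta$ for these $2|E|$ lists. By Lemma 9(b), we can compute a 2-formula $\psi$ which says that

- $y\in Y$ and $y$ is good;
- $y_\sigma=F_\sigma(y)$ for all sides $\sigma$ of variables in $E$; and
- $y_{i^-}=d-y_{i^+}$ for all $i\in R$.

The equations are imposed by substitution. A solution of $\psi$ is determined by $(y_{i^+})_{i\in R}$: its remaining coordinates can be computed from the lists in increasing order of $i$.

Use Lemma 5 to project $\psi$ onto these $|R|$ coordinates, and run the algorithm recursively on the result. Unless it fails, extend the two returned tuples to solutions $y',y''$ of $\psi$. For each $i\in E$, read one bit that selects

$$(a_i,b_i)=(\min I_i(y'),\max I_i(y''))\quad\text{or}\quad(a_i,b_i)=(\max I_i(y'),\min I_i(y'')).\tag{5}$$

For $i\in R$, the two choices coincide. Return $a$ and $b$. Both are solutions of $\varphi$, since $y'$ and $y''$ are good.

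The partition takes $n$ bits. The loads distribute $2|E|$ units among $2n+1$ owners, which takes $2n+2|E|$ bits; the algorithm fails on a malformed code. With the choices in (5), this level reads $3n+3|E|\le12|E|$ bits. The recursion reads at most $12|R|$ bits, so $12n$ suffice. Each recursive formula has $O(n^2d^2)$ clauses, so the running time is polynomial.

*Every solution is covered.* Let $x\in Sol(\varphi)$ and start with $y=\hat x$. Consider $i=1,\dots,n$ in turn, skipping variables that have already been put in $R$. Put $i$ in $E$, and raise each of its two sides as far as possible within $D$ without violating (4). If a side $\sigma$ stops below $d$, choose a condition (4) with $s=y_\sigma+1$ and $y_\rho\ge t$. If $\rho$ belongs to a variable $j>i$, put $j$ in $R$.

At the end, $|R|\le2|E|$, the point $y$ is good, and $x_i\in I_i(y)$ for all $i$. Coordinates never decrease, so each raised side $\sigma$ has in its list a passed test with label $y_\sigma$. No passed test has a smaller label, by (4). Thus $y_\sigma=F_\sigma(y)$. If $\delta$ is chosen to be the loads at $y$, then $y$ satisfies $\psi$.

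By induction, the recursive string can be chosen so that $y$ lies between $y'$ and $y''$ on all sides of variables in $R$. Applying Lemma 9(a) to the variables of $E$ in increasing order gives $y\in[y',y'']$.

Let $l',u'$ be the minimum and maximum of $I_i(y')$, and define $l'',u''$ likewise. Since $x_i\in I_i(y)\subseteq U_i$, we obtain

$$\min(l',l'')\le x_i\le\max(u',u'').$$

Suppose that $x_i$ does not lie between $l'$ and $u''$. If it is below both, then $l''\le x_i<l'\le u'$. If it is above both, then $l''\le u''<x_i\le u'$. Hence one of the choices in (5) places $x_i$ between $a_i$ and $b_i$. □

To obtain a formulation, we use a polyhedral form of the fact that intervals in median algebras are distributive lattices [4].

**Lemma 10.** *Every 2-formula has a compact formulation with $\beta=12n$.*

*Proof.* Write $\varphi$ as a Boolean 2-CNF formula as in Lemma 5, doubling the literal of each unit clause. Relax its variables to $z\in[0,1]^{nd}$, and require the two literals of each clause to sum to at least 1. Given $a,b\in Sol(\varphi)$, add the bounds

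$$e(a)\sqcap e(b)\le z\le e(a)\sqcup e(b).\tag{6}$$

We claim that the resulting polytope is integral. Complement Boolean variables so that $e(a)\le e(b)$. A clause with two negative literals holds at $e(b)$, so (6) fixes one of its literals to true. The same applies to two positive literals, using $e(a)$. All remaining clauses give inequalities $z_j\le z_l$, so the system is totally unimodular. Its integer points encode $Sol(\varphi)\cap[a,b]$.

For fixed $\varphi$, convert the algorithm of Theorem 8 into a polynomial-size circuit with $12n$ inputs. Its outputs are the bounds in (6) and a success bit, which we require to be 1. Only the inputs are declared to be 0-1 variables. As in [24], represent a NOT gate by $g=1-h$ and an AND gate by

$$g\ge0,\qquad g\le h,\qquad g\le h',\qquad g\ge h+h'-1.$$

Once the inputs are fixed, every gate is forced to its correct value. Each non-empty slice thus projects into $\Pi(\varphi)$, and every solution occurs in some slice. □

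### 4.2 Lower bounds

For a graph $G=(V,E)$ and $r\ge2$, associate with each $x\in\{0,\dots,r-1\}^V$ the 0-1 vector that indicates the value of every $x_u$ and of every pair $(x_u,x_v)$ with $uv\in E$. Let $M(G,r)$ be the convex hull of these vectors.

**Lemma 11.** *For every large $\nu$, there is a graph $G$ with $\nu$ vertices and $O(\nu)$ edges such that, for all $r\ge2$, each $(\beta,m)$-formulation of $M(G,r)$ satisfies*

$$\beta>\tfrac\nu2\log r\qquad\text{or}\qquad m+1\ge(3/2)^t,\quad\text{where }t=\lfloor(\nu/10^4)^{1/3}\rfloor.$$

*Proof.* Choose $G$ so that any two disjoint sets of at least $\nu/100$ vertices are joined by an edge. Taking $20000\nu$ independent random pairs, and discarding loops, fails with probability at most $4^\nu(1-10^{-4})^{20000\nu}<1$.

Assume that $\beta\le\frac\nu2\log r$. Then some class $X$ in Lemma 3 contains at least $r^{\nu/2}$ assignments. Encode each assignment by the $\nu(r-1)$ truth values of the statements $x_u\ge\theta$, $1\le\theta<r$. A set of positions is *shattered* if every 0-1 pattern on it occurs in $X$. By Sauer's lemma [22], a family of vectors of length $L$ that shatters no set of more than $k\le L$ positions has at most $(\mathrm eL/k)^k$ members. Since $(16\mathrm er)^{\nu/16}<r^{\nu/2}$, the class $X$ shatters more than $\nu/16$ positions.

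Two thresholds on the same variable cannot both belong to a shattered set. We thus have a set $W\subseteq V$ with $|W|>\nu/16$, and thresholds $\theta_u$, such that the truth values $z_u$ of $x_u\ge\theta_u$, $u\in W$, take all combinations of values on $X$.

We claim that $G[W]$ has a $K_t$ minor. Otherwise, the separator theorem of [2] partitions $W$ into $A$, $B$ and $Z$, with no edge between $A$ and $B$, such that $|A|,|B|\le2|W|/3$ and $|Z|\le t^{3/2}\sqrt\nu\le\nu/100$. Then $|A|,|B|\ge\nu/48-\nu/100>\nu/100$, contrary to the choice of $G$.

Let $B_1,\dots,B_t$ be the connected branch sets of the minor. Choose $u_j\in B_j$, and edges $u_{jl}u_{lj}$ with $u_{jl}\in B_j$ and $u_{lj}\in B_l$. For $J\subseteq\{1,\dots,t\}$, define

$$h_J=1-\sum_{j\in J}z_{u_j}+2\sum_{j,l\in J,\ j<l}z_{u_{jl}}z_{u_{lj}}+t\sum_{uv}(z_u-z_v)^2,$$

where the last sum is over the edges inside branch sets. Each term depends on one vertex or one edge, so $h_J$ is an affine function on $M(G,r)$.

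If $z$ has a constant value $\alpha_j$ on each $B_j$, then $h_J=(1-\sum_{j\in J}\alpha_j)^2$. Otherwise, $h_J\ge1-t+t>0$. Hence $h_J$ is non-negative on $M(G,r)$.

Every $\alpha\in\{0,1\}^t$ is realised in $X$. By Lemma 3, the matrix with entries $(1-\sum_{j\in J}\alpha_j)^2$ therefore has non-negative rank at most $m+1$. This is the matrix used in [11], and its non-negative rank is at least $(3/2)^t$ by [18]. □

For large domains, the size threshold must grow with $d$. The following lemma is proved in Appendix A.

**Lemma 12.** *There are constants $c_1,C>0$ such that, for all large $n$ and all $d\ge n^C$, some formula with at most $n$ variables and at most three literals per clause has $\beta+\log(m+1)\ge c_1n\log(d+1)$ for every $(\beta,m)$-formulation.*

### 4.3 Proof of Theorem 7

*Proof.* If $S$ is implicative, then the relaxation in Lemma 10, with unit clauses written as bounds, has only bounds and inequalities $z_j\le z_l$. It is integral without (6). The binary case is Lemma 10. In the wide case, use the binary digits of $x$ as inputs to a circuit that checks $x\in Sol(\varphi)$ and outputs $e(x)$.

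For the lower bounds, take $G$ from Lemma 11, with $\nu$ a sufficiently small constant fraction of $n$. Unused variables are left unconstrained.

Introduce one variable for each 0-1 assignment to a vertex of $G$, and one for each 0-1 assignment to the two ends of an edge. Add $(x\le0\vee x'\le0)$ whenever $x$ and $x'$ represent inconsistent assignments. The sum of these variables is at most $d(|V|+|E|)$. Equality holds precisely when one variable for each vertex and edge equals $d$, the others are 0, and the selected assignments agree. The corresponding face maps affinely onto $M(G,2)$.

Lemma 11 now proves part 2 for shape $(0,2)$, and reflection handles $(2,0)$. By Lemma 4, the same construction proves the first lower bound of part 3 when $d\le2$.

If $d\ge3$, put $r=\lfloor\sqrt{d+1}\rfloor$, so that $\log r\ge\frac14\log(d+1)$. Introduce variables $x_u\le r-1$ for the vertices and $y_{uv}\le r^2-1$ for the edges. Use (1) to say that $x_u$ and $x_v$ are the two base-$r$ digits of $y_{uv}$. The polytope of this formula maps affinely onto $M(G,r)$. Lemmas 4 and 11 give the first lower bound of part 3.

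The second follows from Lemma 4 and Lemma 12, applied with $\lfloor(n-1)/2\rfloor$ variables, after decreasing $\gamma$ if necessary. □

Some restriction on $d$ is unavoidable in the polynomial-size consequence of part 2. Balas' union construction [3], applied to the slices in Lemma 10, gives a formulation with $\beta=0$ and size $2^{12n}(nd)^{O(1)}$. This is polynomial in $d$ when $d\ge2^n$.

## 5 Covers and running times

Let $\kappa_S(n,d)$ be the least number such that the solution set of every $S$-formula with $n$ variables is a union of that many pieces.

**Theorem 13.** *If $S$ is implicative, then $\kappa_S(n,d)=1$. If $S$ is binary, then*

$$2^{\lfloor n/4\rfloor}\le\kappa_S(n,d)\le2^{12n}.$$

*If $S$ is wide, then*

$$(1+d/2)^{\lfloor(n-1)/6\rfloor}\le\kappa_S(n,d)\le(d+1)^n.$$

*Moreover, if $(0,k)\in S$ and $k\ge3$, then $\kappa_S(n,d)\ge(c_kd^{k-2})^{\lfloor n/k\rfloor}$, where $c_k>0$ depends only on $k$.*

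Let MAX SOL($S$) be the problem of maximising a linear function with non-negative weights over the solutions of an $S$-formula. MIN SOL($S$) is the minimisation version, and MAX AW SOL($S$) allows arbitrary integer weights. Here $d$ is part of the input, all numbers are written in binary, and $N$ denotes the input length.

**Theorem 14.** *MAX SOL($S$) is solvable in polynomial time if all shapes in $S$ have $q\le1$, or all have $p\ge1$. The same holds for MIN SOL($S$) with $p$ and $q$ exchanged, and for MAX AW SOL($S$) if $S$ is implicative. In every other case, the following holds for the problem concerned.*

1. *If $S$ is binary, it is solvable in time $2^{12n}N^{O(1)}$ and polynomial space. Under the Exponential Time Hypothesis (ETH), it is not solvable in time $2^{o(n)}N^{O(1)}$.*
2. *If $S$ is wide, it is **W[1]**-hard with parameter $n$. Under ETH, it is not solvable in time $f(n)N^{o(n/\log n)}$ for any computable $f$.*

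The proofs are in Appendices B and C.

## 6 Conclusions and Open Questions

Two-literal programs are only $O(n)$ binary decisions away from the max- and min-invariant programs of [17]. With a third literal, the number of decisions needed has the same order as the number of bits in a solution.

We have not optimised the constant 12. It would also be interesting to know whether the exponent $(1-2/k)n$ in Theorem 13 is correct for negative clauses of every length $k$, as it is for $k=2$. Finally, Theorem 7 concerns 0-1 variables and separable objectives. We do not know tight bounds for general integer variables, or for formulations that need only be valid for linear objectives.

## A Proof of Lemma 12

For $f:\{-1,1\}^k\to\mathbb R_{\ge0}$, let $\deg_+(f)$ be the least $s$ such that $f$ is a sum of non-negative functions, each depending on at most $s$ coordinates.

**Theorem 15** ([20, Theorem 1.7]). *There are constants $c_0,C_0>0$ and functions $g_\ell:\{0,1\}^\ell\times\{0,1\}^\ell\to\{-1,1\}$ with the following property. If $f:\{-1,1\}^k\to\mathbb R_{\ge0}$ has mean 1 and $\ell\ge C_0\log k$, then the matrix with entries $f(g_\ell(x_1,\xi_1),\dots,g_\ell(x_k,\xi_k))$, indexed by $x$ and $\xi$, has non-negative rank at least*

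$$2^{c_0\ell(\deg_+(f+1/k)-8\deg f)}.$$

Let $\nu$ be the largest even integer with $5\nu/2\le n$. By [5], there is a cubic graph $(V,E)$ on $\nu$ vertices with $|\partial W|\ge h|W|$ whenever $|W|\le\nu/2$. Here $\partial W$ is the set of edges leaving $W$, and $h>0$ is an absolute constant.

Choose signs $\chi_u$, $u\in V$, with product $-1$. For $z\in\{-1,1\}^E$ and $T\subseteq E$, write $z^T=\prod_{j\in T}z_j$. Let $\mu(z)$ count the vertices $u$ with $z^{\partial\{u\}}\ne\chi_u$. Multiplying over all vertices shows that $\mu\ge1$. Thus

$$f=\frac{\mu-1}{\nu/2-1}$$

is non-negative, and it has mean 1 and degree 3.

We bound $\deg_+$ by the method of Grigoriev [13]. Call $W$ *small* if $|W|\le\nu/5$. Distinct small sets have distinct boundaries. Define a linear functional $\mathcal L$ by $\mathcal L(z^T)=\prod_{u\in W}\chi_u$ if $T=\partial W$ for a small $W$, and $\mathcal L(z^T)=0$ otherwise.

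Let $K\subseteq E$ with $|K|\le h\nu/5$. The small sets with boundary in $K$ form a group under symmetric difference. Indeed, the difference of two of them has at most $2\nu/5$ vertices, so it is small by expansion. The equations $z^{\partial W}=\prod_{u\in W}\chi_u$ for this group are therefore consistent. On functions of the coordinates in $K$, the functional $\mathcal L$ is the average over the solutions of these equations. In particular, it is non-negative on non-negative functions of these coordinates.

On the other hand, $\mathcal L(\mu)=0$, so

$$\mathcal L(f+1/|E|)=-\frac1{\nu/2-1}+\frac2{3\nu}<0.$$

It follows that $\deg_+(f+1/|E|)>h\nu/5$.

Put $\ell=\lfloor\frac13\log(d+1)\rfloor$. If $C$ is large enough, then $\ell\ge C_0\log|E|$. Introduce a variable $x_j<2^\ell$ for each edge and a variable $y_u<2^{3\ell}$ for each vertex. Use (1) to say that $y_u$ is the concatenation of the three incident edge variables. This formula has $5\nu/2$ variables, and exactly one solution for each assignment to the edge variables.

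Fix $\xi$ and put $z_j=g_\ell(x_j,\xi_j)$. Then $f(z)$ is a sum of functions of single variables $y_u$, and hence a non-negative affine function on $\Pi(\varphi)$. Lemma 3 and Theorem 15 give

$$2^\beta(m+1)\ge2^{c_0\ell(h\nu/5-24)}.$$

For large $n$, the exponent is at least $c_1n\log(d+1)$ with a constant $c_1>0$. □

## B Proof of Theorem 13

### B.1 Upper bounds

Implicative clauses are invariant under max and min, and single points are pieces. This gives the first and last upper bounds.

Let $\varphi$ be a 2-formula and $a,b\in Sol(\varphi)$. Reflect variables so that $a\le b$. A clause with only negative literals holds at $b$, and hence throughout $[a,b]$. Similarly, a clause with only positive literals holds throughout $[a,b]$ because it holds at $a$. The other clauses are implicative, so $Sol(\varphi)\cap[a,b]$ is a piece. Now apply Theorem 8.

### B.2 Lower bounds

Projections of pieces are pieces. Also, if a linear function $w$ is at most $T$ on a piece, then the points of the piece with $w=T$ form a piece. This follows from $w(x\sqcup y)+w(x\sqcap y)=w(x)+w(y)$, which remains true after reflection.

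Suppose that a formula has $A$ solutions maximising some linear function, and that no piece consisting of such solutions has more than $B$ points. The observations above show that $s$ disjoint copies of the formula require at least $(A/B)^s$ pieces. They also show that lower bounds pass from $\varphi$ to $\varphi^*$ in Lemma 4.

*Binary shapes.* By reflection, assume that $(0,2)\in S$. Take four variables and all clauses $(x_i\le0\vee x_j\le0)$ with $i\ne j$. The maximisers of their sum are the four points with a single non-zero entry, equal to $d$. Among any three coordinates, two are both reflected or both unreflected. A piece containing the corresponding two points would contain a point with two entries $d$. Thus $A=4$ and $B=2$.

*Wide shapes.* The equation $x+y+z=d$ is defined by clauses with at most three literals, and it has $(d+1)(d+2)/2$ solutions. In any piece of solutions, two coordinates, say $x$ and $y$, are oriented in the same way. If two of its points had $x<x'$ and $y>y'$, then the piece would contain $(x',y,z)$ or $(x',y,z')$. Both have sum greater than $d$. The pairs $(x,y)$ therefore form a chain, so their sums are distinct and the piece has at most $d+1$ points. Take $\lfloor(n-1)/6\rfloor$ copies and apply Lemma 4.

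*Negative clauses of length $k$.* A piece in $D^k$ is determined by its reflections and by the $k^2$ non-decreasing maps $a\mapsto h^{j,a}_l\in D\cup\{\infty\}$ from Lemma 6, where $\infty$ means that $h^{j,a}$ does not exist. There are at most $4^{d+1}$ choices for each map. Hence there are at most $2^{\lambda-2}$ pieces, where $\lambda=k+2k^2(d+1)+2$.

Let $L=\{x\in D^k\mid\sum_ix_i=d\}$, so that $|L|\ge d^{k-1}/(k-1)!$. Choose $X\subseteq L$ uniformly at random. It contains a piece with at least $\lambda$ points with probability at most $1/4$, while $|X|\ge|L|/2$ with probability at least $1/2$. Fix a set $X$ of at least this size that contains no such piece.

The set $X\cup\{x\mid\sum_ix_i<d\}$ is downward closed, so it is defined by clauses of shape $(0,k)$. The maximisers of the coordinate sum form $X$. Thus $A/B\ge|L|/(2\lambda)\ge c_kd^{k-2}$. □

## C Proof of Theorem 14

### C.1 Tractability results

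Reflection reduces MIN SOL to MAX SOL. If all shapes have $p\ge1$, then the all-$d$ assignment is optimal for MAX SOL.

If all shapes have $q\le1$, start from the all-$d$ assignment. While a clause is violated, lower the variable in its negative literal to the stated bound, or report infeasibility if it has no such literal. The assignment always dominates every solution, and each clause is treated at most once.

For the other algorithms, retain only the values $0$ and $d$ and the two values adjacent to each threshold that occurs in a literal. Every discarded value lies between two retained values that satisfy the same literals, so some optimum survives. After relabelling, the domain has size $O(N)$ and the objective is separable. We now solve one linear program if $S$ is implicative. If $S$ is binary, we solve the $2^{12n}$ linear programs given by Lemma 10, one at a time.

### C.2 Hardness results

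In the remaining binary cases, the problem contains independent set up to reflection, by Example 2. Under ETH, this problem has no $2^{o(n)}$-time algorithm [16].

For wide $S$, we reduce from binary constraint satisfaction with $k$ constraints and an explicitly given domain. This problem is **W[1]**-hard with parameter $k$. Under ETH, it has no $f(k)N^{o(k/\log k)}$-time algorithm [21].

For each constraint, introduce a variable that indexes its allowed pairs, and connect it to the two constrained variables by (1). This gives an equisatisfiable formula with at most $3k$ variables and a domain of polynomial size. For MAX AW SOL, Lemma 4 completes the reduction with at most $6k+1$ variables.

For MAX SOL, the set $S$ contains a shape with $p=0$, a shape with $q\ge2$, and a shape of length at least three. In the construction of Lemma 4, use the first shape to force $o=0$, the second for the clauses expressing $x_i+\bar x_i\le d$, and the third for the clauses of the formula. We can then give $o$ weight 0, so that all weights are non-negative. □
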